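\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\let\eps=\varepsilon
\let\D=\Delta
\let\fy=\varphi
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}

\title{Estimation of the polynomial drift of an explosive SDE\\ driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $dX=(a_0X^m+a_1X^{m-1}+\dots+a_{m-1}X)\,dt+cX\,dB^H$ with $a_0>0$, $m\ge2$ and $0<H<1$, observed at $n$ equidistant times of a fixed interval. On the event that the solution explodes in this interval, $a_l$ can be estimated consistently if and only if $l\le H(m-1)$. The optimal rate is $n^{H-l/(m-1)}$, and it is $\sqrt{\ln n}$ in the case of equality. Conditionally on explosion, the model is locally asymptotically mixed normal in these coefficients. An explicit estimator attains the local asymptotic minimax bound without knowledge of $H$, $c$, $m$ or the remaining coefficients.
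\end{abstract}

\section{Introduction}

Stochastic differential equations (SDE) driven by a fractional Brownian motion (fBm) $B^H$ are often observed along a single path on a fixed interval $[0,T]$. For the equation $dX=(aX^m+bX)\,dt+cX\,dB^H$ with $H>1/2$, Kubilius, Skorniakov and Melichov \cite{KSM} constructed asymptotically normal estimators of $H$ and $c$ from such data. They assume $a\le0$, and they do not estimate the drift. These two restrictions are related. If $a\le0$, the path is bounded, all drifts give equivalent laws, and no drift coefficient can be recovered. If $a>0$, the solution reaches infinity before time $T$ with positive probability, and this argument fails.

We determine what can be learnt about the drift in the explosive case. We treat a general polynomial and every Hurst index:
\begin{equation}\label{e:sde}
X_t=\xi+\int_0^t\big(a_0X_s^m+a_1X_s^{m-1}+\dots+a_{m-1}X_s\big)\,ds+c\int_0^tX_s\,dB^H_s,
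\end{equation}
where $a_0,c,\xi>0$ are constants, $m\ge2$ and $0<H<1$.

The answer has a simple explanation. Put $q=m-1$, and let $r$ be the time left until the explosion. Without noise, $r$ is a series in inverse powers of $X$. Its $l$th term has order $r^{1+l/q}$ and is the first one that involves $a_l$. The noise adds a term of order $r^{1+H}$. So $a_l$ stands out from the noise if $l<qH$, and the last few observations reveal it at the rate $n^{H-l/q}$. For the leading coefficient and $H>1/2$ this is faster than $\sqrt n$. If $l=qH$, each dyadic scale of $r$ contributes the same amount of information. We prove that these rates are optimal, identify the limit experiment and give an efficient estimator.

Estimation of $H$ and $c$ on a fixed interval is studied in \cite{IL,BL,KSM}, and its efficiency bounds for fBm are given in \cite{BF}. Drift estimation for nonlinear fractional equations usually requires $T\to\infty$ and ergodicity; see \cite{HNZ,LNT}. Explosion of fractional SDEs is studied in \cite{LV,GLTTV}, and the preprint \cite{MRY} concerns estimation in models with explosive drift and Gaussian noise. A drift can be estimated on a bounded interval for Brownian and fractional bridges \cite{BP,EN}, which are linear equations with a singularity at a known time. The closest result to ours is that of Cherny and Urusov \cite{CU} on separating times of diffusions. For $H=1/2$, the threshold in Theorem \ref{t:ident} can be read off from their criterion. To our knowledge, the threshold for $H\ne1/2$ is new, and so are the results for discrete observations, even when $H=1/2$.

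Several ideas are borrowed. Regressing time on an inverse power of the state is the inverse velocity method of failure forecasting \cite{Fu,Vo}. Absolute continuity through a one-dimensional shift is the stratification method of \cite{DLS}. A uniformly distributed position within a sampling cell appears in \cite{AGP} for the time of the Brownian maximum. Writing the likelihood of discrete data as a conditional expectation is a standard device; see \cite{Go,LY}.

Section \ref{s:main} states the results, and Section \ref{s:prel} collects facts on fractional operators and the limit information. Section \ref{s:sol} describes the solution and the noise near the explosion time. The theorems are proved in Section \ref{s:proofs}, and Section \ref{s:ex} gives examples.

\section{Main results}\label{s:main}

Write $B=B^H$, $a=(a_0,\dots,a_q)$ and
\[
q=m-1,\qquad \alpha=qa_0,\qquad L=\lfloor qH\rfloor,\qquad \mu_a(y)=\sum_{l=0}^qa_le^{(q-l)y}.
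\]
By the solution of (\ref{e:sde}) we mean $X=e^Y$, where
\begin{equation}\label{e:Y}
Y_t=\ln\xi+\int_0^t\mu_a(Y_s)\,ds+cB_t .
\end{equation}
For $H>1/2$ this is the Riemann--Stieltjes solution, and for $H=1/2$ it is the Stratonovich solution. The function $\mu_a$ is locally Lipschitz and bounded below. Hence (\ref{e:Y}) has a unique solution up to a time $\tau\in(0,\infty]$, and $Y_t\to+\infty$ as $t\uparrow\tau$ if $\tau<\infty$. We set $X_t=\infty$ for $t\ge\tau$. The event
\[
\cE=\{\tau\le T\}=\{X_T=\infty\}
\]
has positive probability (Lemma \ref{l:ac}).

\begin{thm}\label{t:ident}
Fix $H,c,\xi,m$, and let $a,a'$ have positive leading coefficients. Restricted to $\cE$, the corresponding laws of $(X_t)_{t\le T}$ are equivalent if $a_l=a_l'$ for all $l\le qH$, and mutually singular otherwise. Restricted to $\cE^c$, they are always equivalent.
\end{thm}

Thus the coefficients with $l>qH$ cannot be estimated consistently, even from the whole path. We call an index $l$ \emph{regular} if $l<qH$. We speak of the \emph{critical case} if $L=qH$.

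From now on the data are $X_{t_k}$, where $t_k=k\D$, $\D=T/n$ and $0\le k\le n$. On $\cE$ let $t_K$ be the last sampling time before $\tau$, and put
\[
x_k=X_{t_{K-k}},\qquad U_n=(\tau-t_K)/\D,\qquad r_k=\tau-t_{K-k}=(U_n+k)\D .
\]
Let $\delta_n$ be the diagonal matrix with entries
\[
\delta_{n,l}=c\,\alpha^{1-l/q}\times\begin{cases}\D^{H-l/q},& l<qH,\\ (\ln n)^{-1/2},& l=qH,\end{cases}\qquad 0\le l\le L .
\]
For $u\in(0,1)$ and $N\ge1$, let $\Sigma_N(u,H)$ be the covariance matrix of the variables $\int_{u+k}^{u+k+1}r\,dB_r$, $0\le k<N$. Let $M_N(u)$ be the matrix with entries $\int_{u+k}^{u+k+1}r^{l/q}dr$, where $0\le k<N$ and $l$ is regular. Define
\[
J_N(u)=M_N^\top\Sigma_N^{-1}M_N,\qquad J(u)=\lim_{N\to\infty}J_N(u),\qquad \sigma_H^2=\frac{\Gamma(2H+1)\Gamma(1-H)}{\Gamma(H)} .
\]
The limit exists and is positive definite (Lemma \ref{l:J}). We put $\cJ(u)=\mathrm{diag}(J(u),\sigma_H^{-2})$ in the critical case and $\cJ(u)=J(u)$ otherwise.

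To construct the estimator, define $b_l$ and $p_l$ by
\begin{equation}\label{e:b}
\Big(\sum_la_lz^l\Big)\Big(\sum_lb_lz^l\Big)=1,\qquad p_l(x)=\frac{x^{-q-l}}{q+l}.
\end{equation}
Let $N=\lceil\ln n\rceil$ and $n'=\lfloor n/\ln n\rfloor$. If one of the following steps is not well defined, the estimator is given an arbitrary fixed value.

\medskip\noindent\emph{Step 0.} Use the first half of the finite observations in a quadratic variation estimator, as in \cite{IL,KSM}. With $\nu=\lfloor K/2\rfloor$, put
\[
V_j=\frac1\nu\sum_{k<\nu}\big(Y_{t_{k+2j}}-2Y_{t_{k+j}}+Y_{t_k}\big)^2,\qquad \widehat H_n=\frac12\log_2\frac{V_2}{V_1},\qquad \widehat c_n^{\,2}=\frac{V_1\D^{-2\widehat H_n}}{4-4^{\widehat H_n}} .
\]
Estimate $q$ by the integer nearest to $\ln2/\ln(x_N/x_{2N})$, and then $L$ by $\lfloor q\widehat H_n+n^{-1/4}\rfloor$. Declare the case critical if $|q\widehat H_n-L|\le n^{-1/4}$. The next steps use these decisions.

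\medskip\noindent\emph{Step 1.} Find $\widetilde\tau,\widetilde b_0,\dots,\widetilde b_L$ from the linear equations
\[
\widetilde\tau-t_{K-k}=\sum_{l\le L}\widetilde b_l\,p_l(x_k),\qquad 0\le k\le L+1,
\]
and put $\widehat U_n=(\widetilde\tau-t_K)/\D$.

\medskip\noindent\emph{Step 2} (critical case only). With $w_k=k^{-2-L/q}$, put
\[
\widehat b_L=\sum_{k=1}^{n'}w_k\Big(\widetilde\tau-t_{K-k}-\sum_{l<L}\widetilde b_l\,p_l(x_k)\Big)\Big/\sum_{k=1}^{n'}w_k\,p_L(x_k).
\]

\noindent\emph{Step 3.} For regular $l$, choose $\widehat b_l$ to minimize $R^\top\Sigma_N(\widehat U_n,\widehat H_n)^{-1}R$, where
\[
R_k=\D-\sum_{l\le L}\widehat b_l\,\big(p_l(x_{k+1})-p_l(x_k)\big),\qquad 0\le k<N .
\]
Finally, compute $\widehat a_n=(\widehat a_{n,0},\dots,\widehat a_{n,L})$ from $\widehat b_0,\dots,\widehat b_L$ by (\ref{e:b}).

\medskip
Let $\widehat\delta_n$ and $\widehat\cJ_n$ be the plug-in estimators of $\delta_n$ and $\cJ(U_n)$, with $J_N$ in place of $J$. In differences such as $\widehat a_n-a$ only the coordinates $0,\dots,L$ are kept. Below, $U$ is uniform on $(0,1)$, and $Z$ is an independent standard normal vector in $\mathbb R^{L+1}$.

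\begin{thm}\label{t:est}
Almost surely on $\cE$, we have $\widehat H_n\to H$ and $\widehat c_n\to c$, and the decisions of Step 0 are correct for all large $n$. Under $\P(\,\cdot\,|\,\cE)$, we have $\widetilde\tau-\tau=O_P(n^{-1-H})$ and
\[
\big(U_n,\ \delta_n^{-1}(\widehat a_n-a)\big)\tendsd\big(U,\ \cJ(U)^{-1/2}Z\big),\qquad \widehat\cJ_n^{\,1/2}\,\widehat\delta_n^{-1}(\widehat a_n-a)\tendsd Z .
\]
\end{thm}

The last theorem establishes local asymptotic mixed normality (LAMN) and shows that $\widehat a_n$ cannot be improved. Let $\P^n_a$ be the law of the data conditioned on $\cE$. Let $a+\delta_nh$ be the vector $a$ with $\delta_nh$ added to its first $L+1$ coordinates.

\begin{thm}\label{t:lamn}
Let $h_n\to h\in\mathbb R^{L+1}$ and $\widehat S_n=\widehat\cJ_n\delta_n^{-1}(\widehat a_n-a)$. Under $\P_a^n$,
\[
\ln\frac{d\P^n_{a+\delta_nh_n}}{d\P^n_a}=h^\top\widehat S_n-\frac12h^\top\widehat\cJ_nh+o_P(1),\qquad (\widehat S_n,\widehat\cJ_n)\tendsd\big(\cJ(U)^{1/2}Z,\cJ(U)\big).
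\]
For every bounded, continuous, symmetric, quasi-convex loss $\ell\ge0$ and all estimators $T_n$,
\begin{equation}\label{e:minimax}
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|h|\le A}\E^n_{a+\delta_nh}\,\ell\big(\delta_n^{-1}(T_n-a)-h\big)\ge\E\,\ell\big(\cJ(U)^{-1/2}Z\big).
\end{equation}
Equality holds for $T_n=\widehat a_n$.
\end{thm}

In (\ref{e:minimax}) the estimators $T_n$ may use $H$, $c$, $m$ and $a_{L+1},\dots,a_q$. So not knowing these parameters costs nothing asymptotically.

\section{Preliminaries}\label{s:prel}

We write $O_\omega$ for a bound with an a.s.\ finite random constant. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Fix $\beta\in((H-1/2)_+,H)$ and $\eps>0$ such that
\[
\eps\le\min\{\beta,1/q\},\qquad H+\eps\le\min\{2\beta,\ \beta+1/q,\ (L+1)/q\}.
\]
For an interval $I$ put $|w|_I=\sup_I|w|+|I|^\beta\sup_{s,t\in I}|w_t-w_s|/|t-s|^\beta$.

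\subsection{Fractional operators}

Let $I_\pm^s$ be the Liouville fractional integrals on the line, which are derivatives for $s<0$; see \cite{SKM,PT}. Put $C_H=\Gamma(2H+1)\sin\pi H$ and
\[
\cI=C_H^{1/2}I_-^{H-1/2},\qquad \cD=C_H^{-1/2}I_+^{1/2-H}.
\]
We realize $B$ by the Mandelbrot--Van Ness formula $B_t=W(\cI\one_{[0,t]})$. Here $W$ is a two-sided Brownian motion, $W(f)=\int f\,dW$, and we use the filtration generated by the increments of $W$. The operator $\cD$ maps the homogeneous Sobolev space $\dot H^{H-1/2}$ isomorphically onto $L^2$. For piecewise smooth $\fy$ with compact support,
\begin{equation}\label{e:dual}
\int\fy\,dB=W(\cI\fy),\qquad \langle\cI\fy,\cD w\rangle=\int\fy w .
\end{equation}
Hence adding the drift $\cD w$ to $W$ adds the drift $w$ to $B$. Both $\cD$ and $\cD^{-1}$ are causal.

These operators commute with translations and are homogeneous under dilations. We keep the same letters when they act on functions of the backward variable $r=s-t$. In that variable, $\cD w(r)$ depends only on the restriction of $w$ to $[r,\infty)$, and $\cI\fy$ vanishes to the left of the support of $\fy$. We need three facts.

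\medskip\noindent\emph{\textbf{Local bounds.}} If $w$ and $\fy$ vanish outside an interval $I$, then
\begin{equation}\label{e:loc}
\|\cD w\|\le C|I|^{1-H}|w|_I,\qquad \|\cI\fy\|\le C|I|^H\big(\sup_I|\fy|+|I|\sup_I|\fy'|\big).
\end{equation}
By scaling it suffices to take $|I|=1$. The bounds then follow from the double integral formulas for the norm of $\dot H^s$, $|s|<1/2$.

\medskip\noindent\emph{\textbf{Cut-offs.}} Multiplication by indicators of intervals is uniformly bounded on $\dot H^s$ for $|s|<1/2$; see \cite{St}. Equivalently, the Hilbert transform is bounded on $L^2(|\lambda|^{2s}d\lambda)$.

\medskip\noindent\emph{\textbf{Critical powers.}} The Beta integral gives $\cD r^{H-1}=\sigma_H^{-1}r^{-1/2}$ and $\cI r_+^{-H}=\sigma_Hr^{-1/2}$ for $r>0$. Consequently the functions
\begin{equation}\label{e:pow}
\cD\big(r^{H-1}\one_{(0,\rho)}\big)-\sigma_H^{-1}r^{-1/2}\one_{(0,\rho)},\qquad \cI\big(r^{-H}\one_{(0,\rho)}\big)-\sigma_Hr^{-1/2}\one_{(0,\rho)}
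\end{equation}
have finite norms in $L^2(0,\infty)$ that do not depend on $\rho$. Indeed, for $\rho=1$ they are $O(|r-1|^{-|H-1/2|})$ on $(0,2)$ and $O(r^{H-3/2})$ at infinity, and the general case follows by scaling.

\subsection{The limit information}

Put $e_l(r)=r^{l/q-1}$ and $\fy_k^u(r)=r\one_{[u+k,u+k+1]}(r)$. Let $\mathcal V^u\subset L^2(u,\infty)$ be the closed span of the functions $\cI\fy^u_k$, $k\ge0$. For regular $l$, summing (\ref{e:loc}) over dyadic intervals shows that $\cD(e_l\one_{(u,\infty)})\in L^2$. Let $g_l^u$ be the projection of this function on $\mathcal V^u$, and $g^u_{l,N}$ its projection on the span of $\cI\fy_k^u$, $k<N$. By (\ref{e:dual}), $J_N(u)$ is the Gram matrix of the $g^u_{l,N}$. Hence $J(u)$ exists and is the Gram matrix of the $g^u_l$.

Let $\Psi$ be the set of compactly supported functions on $[0,\infty)$ that are smooth on each $[k,k+1]$ and vanish at the integers. For a fixed $h$ and $\psi\in\Psi$ define
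\[
g^u=\sum_{l<qH}h_lg_l^u,\qquad v^u_\psi=\one_{(u,\infty)}\,\cD\Big(\sum_{l<qH}h_le_l(r)+\psi'(r-u)+\frac{\psi(r-u)}r\Big).
\]

\begin{lem}\label{l:J}
The matrix $J(u)$ is positive definite. The maps $u\mapsto g^u_l$ are continuous on $(0,1)$, and $g^u_{l,N}\to g^u_l$ locally uniformly. For every $\eta>0$, the interval $[\eta,1-\eta]$ can be split into finitely many intervals, on each of which a single $\psi\in\Psi$ gives $\|v_\psi^u-g^u\|\le\eta$.
\end{lem}

\begin{proof}
If $M_Nh=0$, then $\sum_lh_lr^{l/q}$ has at least $N$ positive zeros. For $N>L$ this forces $h=0$. So $J\ge J_{L+1}>0$.

Since $r(\psi'+\psi/r)=(r\psi)'$, the terms with $\psi$ integrate to zero against each $\fy_k^u$. Thus $v^u_\psi-g^u$ is orthogonal to $\mathcal V^u$, and
\[
\|v^u_\psi-g^u\|^2=\|v^u_\psi\|^2-\|g^u\|^2 .
\]
We claim that the infimum of this quantity over $\psi$ is zero. Write $g^u-v_0^u=\cD w$. Then $\int\fy_k^uw=0$ for all $k$. The cut-offs are uniformly bounded and $\cD$ is causal, so $\cD(w\one_{[u,u+j]})\to\cD w$ in $L^2(u,\infty)$ as $j\to\infty$. Fix a large $j$. Approximate $w$ by a smooth function, restrict it to $[u,u+j]$, and restore the $j$ constraints by subtracting small multiples of the indicators of the cells $[u+k,u+k+1]$. The resulting function $\widetilde w$ equals $\psi'(r-u)+\psi(r-u)/r$, where $\psi(r-u)=r^{-1}\int_u^rs\widetilde w(s)\,ds$ and $\psi\in\Psi$. This proves the claim.

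Therefore
\[
\|g^u\|^2=\sup_N\sum_{l,l'}h_lh_{l'}J_N(u)_{ll'}=\inf_{\psi\in\Psi}\|v_\psi^u\|^2 .
\]
The functions under the supremum and the infimum are continuous in $u$; for the latter, use (\ref{e:loc}) in the variable $r-u$. So $\|g^u\|^2$ is continuous. Dini's theorem gives the locally uniform convergence of $g^u_{l,N}$, and hence the continuity of $g_l^u$. The last assertion follows by compactness.
\end{proof}

\section{Solution of the SDE near the explosion time}\label{s:sol}

\subsection{Expansion of the solution}

Put $G(r)=\int_{\tau-r}^\tau(\tau-s)\,dB_s=\int_{\tau-r}^\tau(B_s-B_{\tau-r})\,ds$.

\begin{lem}\label{l:prof}
On $\{\tau<\infty\}$, as $r\downarrow0$,
\begin{gather}
r=\sum_{l\le L}b_l\,p_l(X_{\tau-r})-qc\,G(r)+O_\omega(r^{1+H+\eps}),\label{e:reg}\\
Y_{\tau-r}=-q^{-1}\ln(\alpha r)+\theta(r),\qquad |\theta|_{[r,2r]}=O_\omega(r^\eps).\label{e:prof}
\end{gather}
\end{lem}

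\begin{proof}
For large $y$, let $\Phi(y)=\int_y^\infty dz/\mu_a(z)=\sum_{l\ge0}b_lp_l(e^y)$. Fix $t=\tau-r$. For $t\le s<\tau$ put $D_s=c(B_s-B_t)$ and $\widetilde Y_s=Y_s-D_s$. Then $\widetilde Y$ is differentiable and
\begin{equation}\label{e:Phi}
-\frac d{ds}\Phi(\widetilde Y_s)=\frac{\mu_a(\widetilde Y_s+D_s)}{\mu_a(\widetilde Y_s)}=1+qD_s+O\big(D_s^2+|D_s|e^{-\widetilde Y_s}\big).
\end{equation}
We have $D_s=O_\omega(r^\beta)$. Integrating over $[t,\tau)$ first gives $\Phi(Y_t)=r(1+O_\omega(r^\beta))$. Since $\Phi(y)=\alpha^{-1}e^{-qy}(1+O(e^{-y}))$, it follows that $\theta(r)=O_\omega(r^\eps)$ and $e^{-\widetilde Y_s}=O_\omega(r^{1/q})$. Integrating again gives
\[
\Phi(Y_t)=r+qc\,G(r)+O_\omega\big(r^{1+2\beta}+r^{1+\beta+1/q}\big).
\]
The terms of $\Phi(Y_t)$ with $l>L$ are $O_\omega(r^{1+(L+1)/q})$, so (\ref{e:reg}) follows. Finally, $\theta(r)-cB_{\tau-r}$ has derivative $1/(qr)-\mu_a(Y_{\tau-r})=O_\omega(r^{\eps-1})$. This gives the H\"older bound in (\ref{e:prof}).
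\end{proof}

\subsection{The explosion time as a typical time}

The time $\tau$ is a function of the noise. The next lemma shows that it nevertheless behaves like an independent time once a single Gaussian coordinate is removed. Let $f_0$ be the unit vector in $L^2$ proportional to $\cD\one_{[0,T+1]}$. Put $\gamma=W(f_0)$ and $\widetilde W(f)=W(f)-\gamma\langle f,f_0\rangle$. Then $\gamma$ is standard normal and independent of $\widetilde W$.

\begin{lem}\label{l:ac}
We have $\P(\cE)>0$. On $\{\tau<T+1\}$, the law of $(\tau,\widetilde W)$ has a density $p$ with respect to the product of Lebesgue measure and the law of $\widetilde W$. In particular, $\P(\tau=T)=0$.
\end{lem}

\begin{proof}
Fix $\widetilde W$. On $[0,T+1]$, changing $\gamma$ adds a linear function to $B$, which is the same as changing $a_q$. We therefore fix the path $B$ and study $\tau$ as a function of $a_q$. The function $V=e^{-q(Y-cB)}$ solves
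\[
\dot V=-q\sum_{l=0}^qa_le^{(q-l)cB}V^{l/q},
\]
and $\tau$ is its first zero. By Young's inequality, $\dot V\le-C^{-1}-(qa_q-C)V$ on $[0,T+1]$, with $C$ independent of $a_q$. Hence $\tau\to0$ as $a_q\to\infty$, and $\P(\cE)>0$.

Suppose that $\tau<T+1$. Let $V^\kappa$ and $\tau^\kappa$ correspond to $a_q+\kappa$, where $0<\kappa\le1$. By comparison, $V^1\le V^\kappa\le V$ and $\tau^1\le\tau^\kappa\le\tau$. We have $V^{l/q}-(V^\kappa)^{l/q}\le V^{l/q-1}(V-V^\kappa)$, so
\[
\frac d{dt}(V-V^\kappa)\ge q\kappa V^\kappa-C\sum_{l=1}^qV^{l/q-1}\,(V-V^\kappa).
\]
By (\ref{e:prof}), $V_t$ is comparable to $\tau-t$, so the sum is integrable on $(0,\tau)$. Gronwall's inequality gives $V_{\tau^\kappa}\ge C^{-1}\kappa\int_0^{\tau^1}V^1_t\,dt$. Hence $\tau-\tau^\kappa\ge\kappa/C$, with $C$ independent of $\kappa$.

Thus, where $\tau<T+1$, it is a monotone function of $\gamma$ with nonzero derivative almost everywhere. Such a function maps an absolutely continuous law to an absolutely continuous law. Fubini's theorem completes the proof.
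\end{proof}

\subsection{The noise seen from the explosion time}

For $s>0$, let $u_n(s)\in(0,1]$ be such that $s/\D-u_n(s)$ is an integer. Then $U_n=u_n(\tau)$. For a measurable family $u\mapsto f^u\in L^2(0,\infty)$, which may depend on $n$, put
\[
f_{n,s}(t)=\D^{-1/2}f^{u_n(s)}\Big(\frac{s-t}\D\Big),\qquad \overline W_n(f)=\widetilde W(f_{n,s})\big|_{s=\tau}+\gamma\langle f_{n,\tau},f_0\rangle .
\]
By Lemma \ref{l:ac}, on $\cE$ this does not depend on the choice of a jointly measurable version of $\widetilde W(f_{n,s})$. In particular, it agrees with the pathwise integral when the latter is available. For example, for $\fy=\fy^u$ piecewise smooth with compact support,
\begin{equation}\label{e:scale}
\int\fy\Big(\frac{\tau-t}\D\Big)\,dB_t=\D^H\,\overline W_n(\cI\fy).
\end{equation}
In the critical case set $g_L^u(r)=\sigma_H^{-1}(r\ln n)^{-1/2}\one_{[1,n']}(r)$. In both cases define
\[
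S_n=\big(\overline W_n(g_l)\big)_{0\le l\le L}.
\]

\begin{lem}\label{l:noise}
Under $\P(\,\cdot\,|\,\cE)$ the following hold.

(i) For any sequence of families $f$, $\ \overline W_n(f)=O_P(1)\,\|f^{U_n}\|$.

(ii) $(U_n,S_n)\tendsd(U,\cJ(U)^{1/2}Z)$.
\end{lem}

\begin{proof}
By Lemma \ref{l:ac} and Chebyshev's inequality, for all $A,R>0$,
\[
\P\big(\cE,\ |\overline W_n(f)|>2A\|f^{U_n}\|\big)\le\P\big(\cE,\ p(\tau,\widetilde W)>R\big)+RTA^{-2}+\P(|\gamma|>A).
\]
This proves (i).

For (ii), fix $s$ and consider those $n$ for which $u_n(s)\in[\eta,1-\eta]$. By Lemma \ref{l:J}, the functions $(g_l)_{n,s}$ tend weakly to zero in $L^2(\mathbb R)$. Their Gram matrix is $\cJ(u_n(s))+o(1)$, because $g_L$ tends weakly to zero in the critical case. So the Gaussian vector $(\widetilde W((g_l)_{n,s}))_l$ is asymptotically independent of $\widetilde W$, and the terms with $\gamma$ are negligible. Since $\eta$ is arbitrary, for bounded uniformly continuous $\chi$ we get
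\[
\E\big[\chi(U_n,S_n);\cE\big]=\int_0^T\E\,p(s,\widetilde W)\ \E\,\chi\big(u_n(s),\cJ(u_n(s))^{1/2}Z\big)\,ds+o(1).
\]
The second factor is a bounded periodic function of $s/\D$. By the Riemann--Lebesgue lemma, the integral tends to $\P(\cE)\,\E\,\chi(U,\cJ(U)^{1/2}Z)$.
\end{proof}

The likelihood will involve It\^o integrals, whereas $S_n$ anticipates $\tau$. The next lemma compares them.

\begin{lem}\label{l:ito}
Let $f=\sum_{l\le L}h_lg_l$. Let $v_n$ be progressively measurable processes that vanish outside $[0,T]$, and suppose that $\|v_n-\one_\cE f_{n,\tau}\|\to0$ in probability. Then $\int v_n\,dW=\one_\cE\,h^\top S_n+o_P(1)$.
\end{lem}

\begin{proof}
Fix $\eta>0$. Replace $g^u(r)$ by a function in $C_c^\infty((0,1)\times(0,\infty))$ that is within $\eta$ of $g^u$ in $L^2$ for all $u\in[\eta,1-\eta]$. In the critical case, also replace $\one_{[1,n']}$ by a smooth cut-off supported in $[1/2,2n']$. This changes $g_L$ by $O((\ln n)^{-1/2})$ in norm. In this way $f_{n,s}(t)$ is replaced by a smooth kernel $F_n(s,t)$. It is supported in $\{C^{-1}\D\le s-t\le C/\ln n\}$ and satisfies
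\[
|\partial_s^j\partial_t^kF_n(s,t)|\le C(s-t)^{-1/2-j-k},\qquad j,k\in\{0,1\}.
\]

Let $\varsigma_i$ be the first time at which $X^{-q}\le\alpha2^{-i}$. Define a progressively measurable process by
\[
\widehat F_n(t)=F_n(\varsigma_i+2^{-i},t)\qquad\text{for } t\in[\varsigma_i,\varsigma_{i+1})\cap[0,T],\quad 2^{-i}\le(\ln n)^{-1/2},
\]
and $\widehat F_n(t)=0$ otherwise. On $\cE^c$ it vanishes for large $n$. On $\cE$, (\ref{e:prof}) gives
\[
\tau=\varsigma_i+2^{-i}+O_\omega(2^{-i(1+\eps)}).
\]
So for large $n$ the intervals $[\varsigma_i,\varsigma_{i+1})$ used above cover the support of $F_n(\tau,\cdot)$. On the $i$th interval, $\widehat F_n-F_n(\tau,\cdot)$ is $O_\omega(2^{i(1/2-\eps)})$ and its derivative is $O_\omega(2^{i(3/2-\eps)})$. Its $L^2$ norm there is therefore $O_\omega(2^{-i\eps})$. Integration by parts and the H\"older continuity of $W$ show that its integral against $dW$ there is $O_\omega(2^{-i\eps/2})$. Summing over $i$, we get, a.s.\ on $\cE$,
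\[
\|\widehat F_n-F_n(\tau,\cdot)\|\to0,\qquad \int\widehat F_n\,dW-\int F_n(\tau,t)\,dW_t\to0 .
\]

It follows that $\|v_n-\widehat F_n\|\le2\eta$ with probability at least $1-2\eta-o(1)$. Lenglart's inequality bounds the It\^o integral of $v_n-\widehat F_n$. Lemma \ref{l:noise}(i) bounds $\int F_n(\tau,t)\,dW_t-h^\top S_n$. Both tend to zero in probability when $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proofs of the main theorems}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:ident}}

Let $w_t=c^{-1}(\mu_{a'}-\mu_a)(Y_t)$ for $0\le t<\tau$, and $w_t=0$ for $t<0$. Call $\int_0^{\tau\wedge T}(\cD w)^2dt$ the energy of the path $Y$. By (\ref{e:loc}), it is finite on $\cE^c$.

Suppose that $a_l=a_l'$ for $l\le qH$. By (\ref{e:loc}) and (\ref{e:prof}), the part of $w$ on which $2^{-i}\le\tau-t\le2^{1-i}$ contributes $O_\omega(2^{-i((L+1)/q-H)})$ to $\|\cD w\|$. So the energy is also finite on $\cE$, whether $Y$ solves the equation with $a$ or with $a'$.

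Let $Y$ be the solution for $a$. Stop $\cD w$ at $\tau\wedge T$, or earlier if the accumulated energy reaches $R$. Girsanov's theorem gives a measure $\mathbf Q\sim\P$ and a $\mathbf Q$-fBm $B'$ such that, until the stopping time, $Y$ agrees with the solution $Y'$ for $a'$ driven by $B'$. If the energy of $Y'$ is less than $R$, then $Y=Y'$ on $[0,T]$. Hence, on the set of paths with energy less than $R$, the law for $a'$ is absolutely continuous with respect to the law for $a$. Letting $R\to\infty$ and exchanging $a$ and $a'$ proves both statements about equivalence.

If $a_l\ne a_l'$ for some $l\le qH$, we use Theorem \ref{t:est}, whose proof is independent of this one. Along a subsequence, $\widehat a_{n,l}$ converges a.s.\ on $\cE$ to $a_l$ under one law and to $a_l'$ under the other. So the laws are singular on $\cE$.

\subsection{Proof of Theorem \ref{t:est}}

We work under $\P(\,\cdot\,|\,\cE)$.

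\medskip\noindent\emph{Step 0.} The second differences of $B$ with step $j\D$ have variance $(4-4^H)(j\D)^{2H}$ and square summable correlations. Hypercontractivity and the Borel--Cantelli lemma show that the centered partial sums of their normalized squares are $O_\omega(n^{1/2+\kappa})$ for every $\kappa>0$, uniformly over all lengths up to $n$. On $[0,2\tau/3]$, the second differences of the drift term in (\ref{e:Y}) are $O_\omega(\D^{1+\beta})$. Since $\nu/n\to\tau/(2T)>0$,
\[
V_j=c^2(4-4^H)(j\D)^{2H}\big(1+O_\omega(n^{-1/3})\big).
\]
Thus $\widehat H_n-H=O_\omega(n^{-1/3})$ and $\widehat c_n\to c$. By (\ref{e:prof}), $x_N/x_{2N}\to2^{1/q}$. So all decisions of Step 0 are eventually correct.

\medskip\noindent\emph{Step 1.} By (\ref{e:prof}), uniformly in $k\le n'$,
\begin{equation}\label{e:p}
p_l(x_k)=\frac{(\alpha r_k)^{1+l/q}}{q+l}\big(1+O_\omega(r_k^\eps)\big).
\end{equation}
By (\ref{e:scale}) and Lemma \ref{l:noise}(i), $G(r_k)=O_P(\D^{1+H})$ for fixed $k$. Subtract (\ref{e:reg}) from the equations of Step 1. After scaling its columns, the matrix of the resulting system has rows $(1,(U_n+k)^{1+l/q},\,l\le L)$, $0\le k\le L+1$, up to errors $O_\omega(\D^\eps)$. This generalized Vandermonde matrix is invertible, uniformly in $U_n\in[0,1]$. Hence
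\begin{equation}\label{e:prelim}
\widetilde\tau-\tau=O_P(\D^{1+H}),\qquad \widetilde b_l-b_l=O_P(\D^{H-l/q}),\qquad \widehat U_n-U_n=O_P(\D^H).
\end{equation}

\noindent\emph{Step 2.} Here $L=qH$. By (\ref{e:p}), the denominator of $\widehat b_L$ is
\[
\frac{(\alpha\D)^{1+H}}{q(1+H)}\,(1+o(1))\ln n .
\]
By (\ref{e:reg}) and (\ref{e:prelim}), the numerator minus $b_L$ times the denominator is
\[
-qc\sum_{k=1}^{n'}w_kG(r_k)+O_P(\D^{1+H}).
\]
Indeed, the sums $\sum_kw_k$, $\sum_kw_kk^{1+l/q}$ for $l<L$, and $\sum_{k\le n'}k^{-1}(k\D)^\eps$ are bounded.

By (\ref{e:scale}), $\sum_kw_kG(r_k)=\D^{1+H}\overline W_n(\cI\fy)$, where
\[
\fy^u(r)=r\sum_{k=1}^{n'}w_k\one_{[0,u+k]}(r).
\]
The difference $\fy^u-(1+H)^{-1}r^{-H}\one_{[1,n']}$ is the sum of two terms. The first is linear on $[0,n'+u]$ and has size $O(n'^{\,-H})$. The second is piecewise smooth, and on the $k$th cell it and its derivative are $O((1+k)^{-1-H})$. By (\ref{e:loc}) and (\ref{e:pow}),
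\[
\Big\|\cI\fy^u-\frac{\sigma_H}{1+H}\,r^{-1/2}\one_{[1,n']}\Big\|\le C .
\]
Lemma \ref{l:noise}(i) now gives
\begin{equation}\label{e:bL}
-a_0^2\,\delta_{n,L}^{-1}(\widehat b_L-b_L)=\sigma_H^2S_{n,L}+o_P(1).
\end{equation}

\noindent\emph{Step 3.} Put $\zeta_k=\D^{-1-H}(G(r_{k+1})-G(r_k))=\overline W_n(\cI\fy_k)$ for $k<N$. By H\"older continuity, $\max_k|\zeta_k|=O_\omega(n^\kappa)$ for every $\kappa>0$. For regular $l$ put $y_l=-a_0^2\delta_{n,l}^{-1}(\widehat b_l-b_l)$. By (\ref{e:reg}) and (\ref{e:p}),
\[
-\frac{R}{qc\,\D^{1+H}}=\zeta-M_N(U_n)\,y+z ,
\]
up to errors $O_P(n^{-\eps/2})$ in the entries of $\zeta$ and $M_N$. The vector $z$ is present only in the critical case. By (\ref{e:bL}) it is then $O_P((\ln n)^{-1/2})$ times the vector $(\int\fy_k^{U_n}e_L)_{k<N}$. By (\ref{e:dual}) and (\ref{e:loc}), the norm of the latter vector with respect to $\Sigma_N^{-1}$ is at most $\|\cD(e_L\one_{[U_n,U_n+N]})\|=O_P(\ln N)$. Hence $z^\top\Sigma_N^{-1}z=o_P(1)$.

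The entries of $\Sigma_N$ and their derivatives in $u$ and $H$ are bounded by a power of $N$, locally uniformly in $H$. To bound the inverse, apply (\ref{e:dual}) to $\fy=\sum_k\lambda_k\fy_k^u$ and $w=\sum_k\lambda_k\one_{[u+k,u+k+1]}$. This gives $|\lambda|^2/2\le C\sqrt N\,|\lambda|\,\|\cI\fy\|$, so the smallest eigenvalue of $\Sigma_N$ is at least $1/(CN)$. Also $J_N\ge J_{L+1}$. Since $N=\lceil\ln n\rceil$, errors that are bounded by a negative power of $n$ do not affect the minimizer asymptotically. This applies to $\widehat U_n-U_n$ and $\widehat H_n-H$ as well. Therefore
\[
y=J_N(U_n)^{-1}M_N^\top\Sigma_N^{-1}\zeta+o_P(1).
\]
The $l$th coordinate of $M_N^\top\Sigma_N^{-1}\zeta$ is $\overline W_n(g_{l,N})$. By Lemmas \ref{l:J} and \ref{l:noise} it equals $S_{n,l}+o_P(1)$. The same estimates give $\widehat\cJ_n=\cJ(U_n)+o_P(1)$.

Finally, by (\ref{e:b}), $a_l$ is a smooth function of $b_0,\dots,b_l$ with $\partial a_l/\partial b_l=-a_0^2$. We have $\delta_{n,i}=o(\delta_{n,l})$ for $i<l$. The delta method yields
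\begin{equation}\label{e:lin}
\delta_n^{-1}(\widehat a_n-a)=\cJ(U_n)^{-1}S_n+o_P(1).
\end{equation}
Since $(\widehat H_n-H)\ln n\to0$, the matrix $\widehat\delta_n^{-1}\delta_n$ tends to the identity in probability. The theorem now follows from Lemma \ref{l:noise}(ii).

\subsection{Proof of Theorem \ref{t:lamn}}

Put $a'=a+\delta_nh_n$. The likelihood ratio of the continuous paths contains more information than the data do. We remove the excess by deforming the path between the sampling times, which leaves the data unchanged. Until the last paragraph we work under the unconditioned measure $\P$.

\medskip\noindent\emph{The deformation.} Fix $\eta>0$. Let $u\mapsto\psi^u$ be the piecewise constant choice provided by Lemma \ref{l:J}, with $\psi^u=0$ for $u\notin[\eta,1-\eta]$. Choose $A$ so that all $\psi^u$ are supported in $[0,A-2]$.

Let $\varsigma^0$ be the first time at which $X^{-q}\le\alpha A\D$. Let $\varsigma$ be the last multiple of $\D$ before $\varsigma^0+A\D$, and put $U^*=u_n(\varsigma^0+A\D)$. Both $\varsigma$ and $U^*$ are known at time $\varsigma^0$. On $\cE$, (\ref{e:prof}) gives $\varsigma^0+A\D=\tau+O_\omega(\D^{1+\eps})$. Since $U_n$ is asymptotically uniform, we have
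\[
\varsigma=t_K,\qquad \psi^{U^*}=\psi^{U_n}
\]
on $\cE$, outside an event whose probability tends to zero. On $\cE^c$ we have $\varsigma^0>T$ for large $n$. Define
\[
\phi_t=c\,\D^H\psi^{U^*}\Big(\frac{\varsigma-t}\D\Big)\one_{\{t\le\varsigma\}},\qquad w_t=c^{-1}\big(\mu_{a'}(Y_t+\phi_t)-\mu_a(Y_t)-\dot\phi_t\big),\quad 0\le t<\tau,
\]
with $\phi=0$ if $\varsigma^0=\infty$, and $w_t=0$ for $t<0$. The process $\phi$ vanishes before $\varsigma^0$, so it is adapted. It also vanishes at all sampling times.

Let $\varsigma^*$ be the minimum of $\varsigma$, $T$, and the first time at which $X\ge n^2$ or $\int_0^t(\cD w)^2ds\ge n$. Put
\[
v_n=\one_{[0,\varsigma^*]}\cD w,\qquad \Lambda_n=\exp\Big\{\int v_n\,dW-\frac12\|v_n\|^2\Big\},\qquad d\mathbf Q_n=\Lambda_n\,d\P .
\]
By Girsanov's theorem and causality, there is a $\mathbf Q_n$-fBm $B'$ with $B'=B-\int_0^\cdot w_s\,ds$ on $[0,\varsigma^*]$. Let $Y'$ be the solution for $a'$ driven by $B'$. By the definition of $w$,
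\begin{equation}\label{e:couple}
Y'=Y+\phi\qquad\text{on }[0,\varsigma^*].
\end{equation}

\noindent\emph{The density $\Lambda_n$.} On $\cE^c$, (\ref{e:loc}) gives $\|v_n\|\to0$. On $\cE$, write $\rho=\tau-t$ and
\[
w_t=c^{-1}\sum_{l\le L}\delta_{n,l}h_{n,l}\,e^{(q-l)Y_t}+c^{-1}\big(\mu_{a'}(Y_t+\phi_t)-\mu_{a'}(Y_t)-\dot\phi_t\big).
\]
We estimate $\cD w$ on $[0,t_K]$, that is, for $U_n\D\le\rho\le\tau$.

In the first sum, replace $e^{(q-l)Y_t}$ by $(\alpha\rho)^{l/q-1}$. By (\ref{e:loc}) and (\ref{e:prof}), on the block $\rho\asymp2^{-i}$ the error has norm $O_\omega(2^{-i(l/q-H+\eps)})$ after $\cD$ is applied. The sum of these bounds over $2^{-i}\ge U_n\D/2$, multiplied by $\delta_{n,l}$, tends to zero in probability. For regular $l$ we may also extend the power to $\rho>\tau$, at a cost $O_\omega(\delta_{n,l})$. The $l$th term of $w$ then becomes $h_{n,l}\D^{H-1}e_l(\rho/\D)$. For $l=qH$ the term becomes $h_{n,L}(\ln n)^{-1/2}\rho^{H-1}\one_{\{\rho<\tau\}}$. By (\ref{e:pow}), its image under $\cD$ on $[0,t_K]$ is $h_L(g_L)_{n,\tau}+o_P(1)$ in $L^2$.

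The terms with $\phi$ are supported on at most $A$ cells. On each of them, (\ref{e:prof}) gives $\rho\,\mu_{a'}'(Y_t+s\phi_t)=1+o_P(1)$ in the norm $|\cdot|_I$, uniformly in $s\in[0,1]$. By (\ref{e:loc}), these terms may be replaced by
\[
\D^{H-1}\Big(\psi'(r-U_n)+\frac{\psi(r-U_n)}r\Big),\qquad r=\rho/\D,\quad \psi=\psi^{U_n}.
\]

Thus, in the variable $r$, the regular terms and the terms with $\phi$ together give $v_\psi^{U_n}$. In particular, $\cD w$ has norm $O_P(1)$ on $[0,t_K]$. Also $\max_{t\le t_K}X_t=O_P(n^{1/q})$. Hence $\varsigma^*=t_K$ on $\cE$, outside an event whose probability tends to zero. By Lemma \ref{l:J}, with $f=\sum_{l\le L}h_lg_l$,
\[
\limsup_{n\to\infty}\P\big(\|v_n-\one_\cE f_{n,\tau}\|>2\eta\big)\le2\eta .
\]

Now let $\eta=\eta_n$ tend to zero so slowly that $\|v_n-\one_\cE f_{n,\tau}\|\to0$ in probability and $\P(\mathcal G_n)\to1$, where
\[
\mathcal G_n=\{\varsigma^*=T<\tau\}\cup\Big(\cE\cap\Big\{\varsigma^*=t_K,\ x_0^{-q}\le\alpha\D\Big(1-\frac1{\ln n}\Big)\Big\}\Big).
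\]
Lemma \ref{l:ito} and (\ref{e:lin}) give
\[
\Lambda_n-\Lambda_n^*\to0\ \text{ in probability},\qquad \Lambda_n^*=\exp\Big\{\one_\cE\Big(h^\top\widehat S_n-\frac12h^\top\widehat\cJ_nh\Big)\Big\}.
\]
The variable $\Lambda_n^*$ is a function of the data. By Lemma \ref{l:noise}(ii), $\Lambda_n$ converges in law to a variable with mean one. Since $\E\Lambda_n=1$, the sequence $(\Lambda_n)$ is uniformly integrable. Hence $\mathbf Q_n(\mathcal G_n)\to1$.

\medskip\noindent\emph{Return to the data.} On $\mathcal G_n$, by (\ref{e:couple}), $Y$ and $Y'$ agree at all sampling times up to $\varsigma^*$. On $\mathcal G_n\cap\cE$ we must also check that $Y'$ explodes before $t_{K+1}$. With $\mathbf Q_n$-probability tending to one, the $\beta$-H\"older constant of $B'$ on $[0,T]$ is at most $\ln n$. Apply (\ref{e:Phi}) to $Y'$, started at $t_K$. Its right side is $1+O(\D^\beta\ln n)$ on $[t_K,t_{K+1}]$, as long as $Y'$ is finite. Since $a_0'=a_0+O(\D^H)$, the initial value of the corresponding function $\Phi$ is at most $\D(1-1/\ln n)(1+O(\D^\eps))$. So $\Phi$ reaches zero before $t_{K+1}$ for large $n$.

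Consequently, the law of the data under $\mathbf Q_n$ differs by $o(1)$ in total variation from the law of the data for the parameter $a'$. The former has density $\E[\Lambda_n\,|\,\text{data}]$ with respect to the law for $a$. By uniform integrability,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\E\big|\Lambda_n-\min\{\Lambda_n^*,R\}\big|=0 .
\]
Thus $\E[\Lambda_n\,|\,\text{data}]-\Lambda_n^*\to0$ in probability. So the unconditioned likelihood ratio is $\Lambda_n^*+o_P(1)$, and the probability of $\cE$ for $a'$ tends to $\P(\cE)$. Conditioning on $\cE$ gives the asserted expansion. The convergence of $(\widehat S_n,\widehat\cJ_n)$ follows from (\ref{e:lin}) and Lemma \ref{l:noise}(ii).

Inequality (\ref{e:minimax}) is the local asymptotic minimax theorem for LAMN families with a.s.\ positive definite information \cite{Je,LY}. By Le Cam's third lemma, $\delta_n^{-1}(\widehat a_n-a)-h_n$ converges in law to $\cJ(U)^{-1/2}Z$ under $\P^n_{a+\delta_nh_n}$, for every convergent sequence $h_n$. Hence equality holds for $\widehat a_n$.

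\section{Examples}\label{s:ex}

Consider first the equation of \cite{KSM} with $a>0$:
\[
dX_t=(aX_t^m+bX_t)\,dt+cX_t\,dB^H_t .
\]
The coefficient $b$ cannot be estimated consistently, since its index $q$ exceeds $qH$. Here $b_l=0$ for $0<l<q$, so (\ref{e:reg}) holds with the single term $l=0$. Step 1 with $L=0$ then shows that, conditionally on $\cE$, the last two finite observations give the optimal rate for $a$:
\[
\frac{x_1^{1-m}-x_0^{1-m}}{(m-1)\D}=a+O_P(n^{-H}).
\]

For $m=2$ this is the Verhulst equation with the sign of the nonlinear term reversed. If also $H=1/2$, then $\Sigma_N$ is diagonal, and the efficient estimator satisfies
\[
\frac{\widehat a_n-a}{ac\sqrt\D}\tendsd J(U)^{-1/2}Z,\qquad J(u)=\sum_{k=0}^\infty\frac1{(u+k+1/2)^2+1/12}.
\]

Finally, consider the explosive Landau--Ginzburg equation with a quadratic term:
\[
dX_t=(a_0X_t^3+a_1X_t^2+a_2X_t)\,dt+cX_t\,dB_t^H,\qquad a_0>0 .
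\]
On $\cE$, the optimal rate for $a_0$ is $n^H$. The coefficient $a_1$ cannot be estimated consistently if $H<1/2$, and its optimal rate is $n^{H-1/2}$ if $H>1/2$. The Brownian case is exactly the critical one. There, conditionally on $\cE$,
\[
\sqrt{\ln n}\,(\widehat a_{n,1}-a_1)\tendsd\mathcal N(0,2a_0c^2).
\]

\begin{thebibliography}{99}\small
\bibitem{AGP} S. Asmussen, P. Glynn, J. Pitman, Discretization error in simulation of one-dimensional reflecting Brownian motion, \emph{Ann. Appl. Probab.} 5 (1995), 875--896.
\bibitem{BP} M. Barczy, G. Pap, $\alpha$-Wiener bridges: singularity of induced measures and sample path properties, \emph{Stoch. Anal. Appl.} 28 (2010), 447--466.
\bibitem{BL} C. Berzin, J. R. Le\'on, Estimation in models driven by fractional Brownian motion, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 191--213.
\bibitem{BF} A. Brouste, M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, \emph{Ann. Statist.} 46 (2018), 2045--2061.
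\bibitem{CU} A. Cherny, M. Urusov, On the absolute continuity and singularity of measures on filtered spaces: separating times, in \emph{From Stochastic Calculus to Mathematical Finance}, Springer, 2006, 125--168.
\bibitem{DLS} Yu. Davydov, M. Lifshits, N. Smorodina, \emph{Local Properties of Distributions of Stochastic Functionals}, Amer. Math. Soc., 1998.
\bibitem{EN} K. Es-Sebaiy, I. Nourdin, Parameter estimation for $\alpha$-fractional bridges, in \emph{Malliavin Calculus and Stochastic Analysis}, Springer, 2013, 385--412.
\bibitem{Fu} T. Fukuzono, A new method for predicting the failure time of a slope, \emph{Proc. IV Int. Conf. and Field Workshop on Landslides}, Tokyo, 1985, 145--150.
\bibitem{GLTTV} J. Garz\'on, J. A. Le\'on, S. Torres, C. A. Tudor, L. Viitasaari, On explosion time in stochastic differential equations driven by fractional Brownian motion, arXiv:2410.00581.
\bibitem{Go} E. Gobet, Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach, \emph{Bernoulli} 7 (2001), 899--912.
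\bibitem{HNZ} Y. Hu, D. Nualart, H. Zhou, Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion, arXiv:1803.01032.
\bibitem{IL} J. Istas, G. Lang, Quadratic variations and estimation of the local H\"older index of a Gaussian process, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 407--436.
\bibitem{Je} P. Jeganathan, On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal, \emph{Sankhy\=a Ser. A} 44 (1982), 173--212.
\bibitem{KSM} K. Kubilius, V. Skorniakov, D. Melichov, Estimation of parameters of SDE driven by fractional Brownian motion with polynomial drift, arXiv:1501.06850.
\bibitem{LY} L. Le Cam, G. L. Yang, \emph{Asymptotics in Statistics}, 2nd ed., Springer, 2000.
\bibitem{LV} J. A. Le\'on, J. Villa, An Osgood criterion for integral equations with applications to stochastic differential equations with an additive noise, \emph{Statist. Probab. Lett.} 81 (2011), 470--477.
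\bibitem{LNT} Y. Liu, E. Nualart, S. Tindel, LAN property for stochastic differential equations with additive fractional noise and continuous time observation, arXiv:1509.00003.
\bibitem{MRY} Yu. Mishura, K. Ralchenko, M. Yakovliev, Parameter estimation in models with explosive drift and Gaussian noise, arXiv:2611.16790.
\bibitem{PT} V. Pipiras, M. S. Taqqu, Integration questions related to fractional Brownian motion, \emph{Probab. Theory Related Fields} 118 (2000), 251--291.
\bibitem{SKM} S. G. Samko, A. A. Kilbas, O. I. Marichev, \emph{Fractional Integrals and Derivatives}, Gordon and Breach, 1993.
\bibitem{St} R. S. Strichartz, Multipliers on fractional Sobolev spaces, \emph{J. Math. Mech.} 16 (1967), 1031--1060.
\bibitem{Vo} B. Voight, A method for prediction of volcanic eruptions, \emph{Nature} 332 (1988), 125--130.
\end{thebibliography}

\end{document}
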